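\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\| #1\|}
\newcommand{\minimize}{\operatornamewithlimits{minimize}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spX}{\mathcal{X}}
\newcommand{\spY}{\mathcal{Y}}
\newcommand{\spZ}{\mathcal{Z}}
\newcommand{\spH}{\mathcal{H}}
\newcommand{\spK}{\mathcal{K}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\opL}{\mathfrak{L}}
\newcommand{\opC}{\mathfrak{C}}
\newcommand{\opP}{\mathfrak{P}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfPsi}{\mathbf{\Psi}}

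\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{The Convexly Constrained LiGME Algorithm and\\ A Short Proof of Its Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the convexly constrained LiGME (Linearly involved Generalized Moreau Enhanced) model, an explicit operator was introduced in [Yata, Yamagishi, Yamada, 2021]. Their main theorem states that its fixed points encode the global minimizers, that it is $\frac{\kappa}{2\kappa-1}$-averaged in a suitable metric, and that its iterates converge. We prove this theorem, with the same step sizes, metric and constant, from two quadratic identities. The first shows that the least-squares term and the concave part of the penalty add up to a differentiable convex function. The second is a sum of four nonnegative terms, which gives both the positivity of the metric and the constant. The proof needs no conjugate function, no maximal monotonicity and no composition theorem for averaged operators.
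\end{abstract}

\section{Introduction}
Suppose that a signal $x^\star$ is to be recovered from noisy linear measurements $y=Ax^\star+\varepsilon$, and that a linear image $\opL x^\star$ is known to be sparse or of low rank. Convex penalties such as the $l_1$-norm promote this structure but shrink large components. Nonconvex penalties reduce the shrinkage, and some of them leave the whole cost function convex \cite{BZ,Zhang,GMC}. Abe, Yamagishi and Yamada \cite{LiGME} built their LiGME model on a general penalty of this kind,
\begin{align}
\Psi_B:=\Psi-e,\qquad e(z):=\min_{v}\Big[\Psi(v)+\frac12\norm{B(z-v)}^2\Big],
\label{eq:GME}
\end{align}
where $\Psi$ is convex and $B$ is linear. Yata, Yamagishi and Yamada \cite{cLiGME} added a convex constraint and obtained the cLiGME model
\begin{align}
\minimize_{\opC x\in\bfC}\ \frac12\norm{Ax-y}^2+\mu\Psi_B(\opL x).
\label{eq:model}
\end{align}
Their main result \cite[Theorem 1]{cLiGME} solves \eqref{eq:model} by iterating an averaged operator. It is stated there without proof; the journal version is \cite[Theorem 3.1]{journal}.

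The established route to such a theorem is that of \cite{LiGME}, and it has five stages.\footnote{This account rests on the statements and tools set out in \cite{LiGME,Kuroda,Shoji,YKYa,YKYb} and on our recollection of the appendix of \cite{LiGME}. We have not consulted the text of \cite{journal}. No result of these papers is used in our proof.}
\begin{enumerate}[(i)]
\item The cost is shown to be convex by rewriting it with the conjugate function $(\Psi+\frac12\norm{B\cdot}^2)^*$.
\item A qualification lemma for this conjugate justifies the subdifferential chain rule. It was obtained for even $\Psi$ in \cite[Lemma 1]{LiGME} and without evenness in \cite[Lemma 2]{Shoji}.
\item The iteration is factored into a forward step and the resolvent of an operator that is shown to be maximally monotone in a new metric.
\item Block operator computations show that the metric is positive definite and that the forward step is averaged.
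\item The two factors are recombined by the composition theorem for averaged operators \cite{OY,CY}.
\end{enumerate}
Later work extends this approach to other penalties \cite{Kuroda,Shoji} and to non-quadratic data fidelities \cite{YKYa,YKYb}. The more general setting of \cite[Theorem 2]{YKYa} comes with a different step size condition and a different constant.

In this paper we replace (i) and (ii) by the expansion of one square (Lemma~\ref{lem:smooth}). The point is to keep $-\mu e\circ\opL$ together with the least-squares term. Their sum is differentiable, so it needs no qualification, and the auxiliary variable $v$ of the algorithm just evaluates its gradient. We replace (iii)--(v) by a sum of squares and an estimate of the whole step, which is never factored. From convex analysis we use only the two textbook optimality conditions in Section~\ref{sec:pre}, which the established route also uses. The ideas that we borrow are identified in Remark~\ref{rem:credit}. Section~\ref{sec:ex} explains a misprint and an implicit assumption in the original statement.

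\section{Preliminaries}
\label{sec:pre}
All spaces are finite dimensional real Hilbert spaces, and a product space carries the sum of the inner products. We write $L^*$, $\ran L$ and $\norm{L}_{\rm op}$ for the adjoint, range and norm of a linear operator $L$. For self-adjoint $L$, the relations $L\succeq\mathrm O$ and $L\succ\mathrm O$ mean that $L$ is positive semidefinite and positive definite, respectively. In the latter case, $\ip{a}{b}_L:=\ip{a}{Lb}$ is an inner product, with norm $\norm{\cdot}_L$. An operator $T$ is \emph{$\alpha$-averaged} if $T=(1-\alpha)\Id+\alpha\hat T$ for a $1$-Lipschitz $\hat T$. Its set of fixed points is $\fix(T)$.

The relative interior of a convex set $C$ is $\ri C$, and $\iota_C$ equals $0$ on $C$ and $\infty$ elsewhere. Let $\Gamma_0(\spK)$ be the class of proper lower semicontinuous convex functions on $\spK$. For $g\in\Gamma_0(\spK)$, put
\begin{align*}
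\prox_g(z):=\argmin_p\Big[g(p)+\frac12\norm{z-p}^2\Big],\qquad
\partial g(p):=\{q\mid(\forall t)\ g(p+t)\ge g(p)+\ip{q}{t}\}.
\end{align*}
Adding two subgradient inequalities gives
\begin{align}
q\in\partial g(p),\ q'\in\partial g(p')\implies\ip{q-q'}{p-p'}\ge0.
\label{eq:mono}
\end{align}

\begin{fact}[{\cite[Proposition 16.44]{BC}}]
\label{fact:prox}
For $g\in\Gamma_0(\spK)$, we have $p=\prox_g(z)$ if and only if $z-p\in\partial g(p)$.
\end{fact}

\begin{fact}[{\cite[Theorems 16.3 and 16.47, Proposition 17.31]{BC}}]
\label{fact:fermat}
Let $\varphi:\spH\to\R$ be convex and differentiable, $g\in\Gamma_0(\spK)$ and $\mu>0$. Let $L:\spH\to\spK$ be linear with $0\in\ri(\dom g-\ran L)$. Then $x$ minimizes $\varphi+\mu g\circ L$ if and only if $\nabla\varphi(x)+\mu L^*w=0$ for some $w\in\partial g(Lx)$.
\end{fact}

\section{cLiGME algorithm and its convergence}
\subsection{The model and its smooth part}
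The setting is that of \cite[Problems 1 and 2]{cLiGME}, except that $\Psi$ need not be even.

\begin{problem}[cLiGME model under the overall convexity condition]
\label{prob}
Let $A:\spX\to\spY$, $\opL:\spX\to\spZ$, $B:\spZ\to\tilde{\spZ}$ and $\opC:\spX\to\mathfrak Z$ be linear, and let $y\in\spY$ and $\mu>0$. Let $\Psi:\spZ\to\R$ be convex and coercive (i.e., $\Psi(z)\to\infty$ as $\norm z\to\infty$). Let $\bfC\subset\mathfrak Z$ be closed and convex with $0\in\ri(\bfC-\ran\opC)$. Put
\begin{align*}
Q:=\mu B^*B,\qquad M:=A^*A-\opL^*Q\opL,
\end{align*}
and assume $M\succeq\mathrm O$. Find a point of the set $\setS$ of global minimizers of \eqref{eq:model}.
\end{problem}

Set $\spZ_c:=\spZ\times\mathfrak Z$, $\opL_cx:=(\opL x,\opC x)$ and $\bfPsi(z_1,z_2):=\Psi(z_1)+\iota_{\bfC}(z_2)$. By \eqref{eq:GME},
\begin{align}
\setS=\argmin\,(f+\mu\bfPsi\circ\opL_c),\qquad\text{where}\quad f(x):=\frac12\norm{Ax-y}^2-\mu e(\opL x).
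\label{eq:split}
\end{align}
Let $V(x)$ be the set of points $v$ attaining the minimum that defines $e(\opL x)$. It is nonempty because $\Psi$ is coercive, and Fact~\ref{fact:fermat} with $L=\Id$ gives
\begin{align}
v\in V(x)\iff B^*B(\opL x-v)\in\partial\Psi(v).
\label{eq:V}
\end{align}

\begin{lemma}[The smooth part of the cost]
\label{lem:smooth}
The function $f$ is convex and differentiable, and $\nabla f(x)=Mx+\opL^*Qv-A^*y$ for every $v\in V(x)$.
\end{lemma}

\begin{proof}
Fix $v\in V(x)$ and put $q:=B^*B(\opL x-v)$. For $h\in\spX$ and $t\in\spZ$, expanding the square gives
\begin{align*}
&\Psi(v+t)+\tfrac12\norm{B(\opL(x+h)-v-t)}^2\\
&\qquad=e(\opL x)+\ip{q}{\opL h}+\big[\Psi(v+t)-\Psi(v)-\ip{q}{t}\big]+\tfrac12\norm{B(\opL h-t)}^2.
\end{align*}
The bracket is nonnegative by \eqref{eq:V} and vanishes at $t=0$. Minimizing over $t$, we obtain
\begin{align*}
0\le e(\opL(x+h))-e(\opL x)-\ip{q}{\opL h}\le\tfrac12\norm{B\opL h}^2.
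\end{align*}
With $r:=A^*(Ax-y)-\mu\opL^*q=Mx+\opL^*Qv-A^*y$, this reads
\begin{align*}
\tfrac12\ip{h}{Mh}\le f(x+h)-f(x)-\ip{r}{h}\le\tfrac12\norm{Ah}^2.
\end{align*}
Hence $\nabla f(x)=r$. Since $M\succeq\mathrm O$, the function $f$ lies above all its tangent planes and is therefore convex.
\end{proof}

\subsection{The convergence theorem}

\begin{theorem}[{Yata, Yamagishi and Yamada \cite[Theorem 1]{cLiGME}}]
\label{thm}
In Problem~\ref{prob}, let $\spH:=\spX\times\spZ\times\spZ_c$ and $\sigma,\tau>0$. Define $T=T_{\rm cLiGME}:\spH\to\spH:(x,v,w)\mapsto(\xi,\zeta,\eta)$ by
\begin{align*}
\xi&:=x-\tfrac1\sigma\big(Mx+\opL^*Qv+\mu\opL_c^*w-A^*y\big),\\
\zeta&:=\prox_{\frac\mu\tau\Psi}\big[v+\tfrac1\tau Q\big(\opL(2\xi-x)-v\big)\big],\\
\eta&:=(\Id-\prox_{\bfPsi})\big(w+\opL_c(2\xi-x)\big).
\end{align*}
\begin{enumerate}[\upshape(a)]
\item $\setS=\{x\in\spX\mid(x,v,w)\in\fix(T)\text{ for some }(v,w)\}$.
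\item Suppose that $\kappa>1$ and
\begin{align}
\sigma\Id-\frac\kappa2A^*A-\mu\opL_c^*\opL_c\succ\mathrm O,\qquad
\tau\ge\Big(\frac\kappa2+\frac2\kappa\Big)\mu\norm{B}_{\rm op}^2.
\label{eq:steps}
\end{align}
Then
\begin{align*}
\opP:=\begin{bmatrix}
\sigma\Id&-\opL^*Q&-\mu\opL_c^*\\
-Q\opL&\tau\Id&\mathrm O\\
-\mu\opL_c&\mathrm O&\mu\Id
\end{bmatrix}\succ\mathrm O,
\end{align*}
and $T$ is $\frac{\kappa}{2\kappa-1}$-averaged with respect to $\norm{\cdot}_{\opP}$.
\item Under the hypotheses of {\upshape(b)}, if $\setS\ne\varnothing$, then every sequence $u_k=(x_k,v_k,w_k)$ with $u_{k+1}=Tu_k$ converges to a point of $\fix(T)$, and $x_k$ converges to a point of $\setS$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the printed statement]
\label{rem:statement}
In \cite{cLiGME}, the term $A^*y$ in $\xi$ is printed without the factor $1/\sigma$. The factor is present in the later version \cite[Theorem 2]{YKYa}. Also, the assumption $\setS\ne\varnothing$ in (c) is implicit in \cite{cLiGME}; see \cite[Remark 1(b)]{YKYb}, which notes this for \cite{LiGME,journal}. Both adjustments are necessary (Section~\ref{sec:ex}). Parts (a) and (b) do not assume $\setS\ne\varnothing$.
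\end{remark}

\subsection{Proof of Theorem~\ref{thm}}
By Fact~\ref{fact:prox}, $T(x,v,w)=(\xi,\zeta,\eta)$ is equivalent to
\begin{align}
\begin{aligned}
\sigma(x-\xi)&=Mx+\opL^*Qv+\mu\opL_c^*w-A^*y,\\
s&\in\mu\,\partial\Psi(\zeta),\quad\text{where }s:=\tau(v-\zeta)+Q\big(\opL(2\xi-x)-v\big),\\
\eta&\in\partial\bfPsi(p),\quad\text{where }p:=w-\eta+\opL_c(2\xi-x).
\end{aligned}
\label{eq:step}
\end{align}

\begin{proof}[Proof of (a)]
Put $(\xi,\zeta,\eta)=(x,v,w)$ in \eqref{eq:step}. By \eqref{eq:V} and Lemma~\ref{lem:smooth},
\begin{align*}
(x,v,w)\in\fix(T)\iff v\in V(x),\quad\nabla f(x)+\mu\opL_c^*w=0,\quad w\in\partial\bfPsi(\opL_cx).
\end{align*}
Such a $v$ exists for every $x$. Such a $w$ exists exactly when $x\in\setS$, by \eqref{eq:split} and Fact~\ref{fact:fermat}. The latter applies because $\dom\bfPsi-\ran\opL_c=\spZ\times(\bfC-\ran\opC)$ has $0$ in its relative interior.
\end{proof}

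\begin{proof}[Proof of (b)]
Define $D\succeq\mathrm O$ on $\spH$ by $D(x,v,w):=(Mx,Qv,0)$. For $u=(x,v,w)$, we have the identity
\begin{align*}
\ip{u}{(\opP-\tfrac\kappa2D)u}
={}&\Big[\sigma\norm x^2-\tfrac\kappa2\norm{Ax}^2-\mu\norm{\opL_cx}^2\Big]+\mu\norm{w-\opL_cx}^2\\
&+\tfrac{\kappa\mu}2\norm{B\opL x-\tfrac2\kappa Bv}^2+\Big[\tau\norm v^2-\big(\tfrac\kappa2+\tfrac2\kappa\big)\mu\norm{Bv}^2\Big].
\end{align*}
The four terms are nonnegative by \eqref{eq:steps}. If all of them vanish, they give in turn $x=0$, $w=0$, $Bv=0$ and $v=0$. Thus
\begin{align}
\opP\succ\tfrac\kappa2D\succeq\mathrm O.
\label{eq:PD}
\end{align}

Next, \eqref{eq:step} gives, row by row,
\begin{align*}
\opP(u-Tu)-Du=
\begin{bmatrix}-A^*y\\ s\\ \mu p\end{bmatrix}
+\begin{bmatrix}\opL^*Q\zeta+\mu\opL_c^*\eta\\ -Q\opL\xi\\ -\mu\opL_c\xi\end{bmatrix}.
\end{align*}
Take a second point $u'$, mark its quantities by primes, and put $a:=u-u'$, $b:=Tu-Tu'$ and $d:=a-b$. Subtract the equation for $u'$ from that for $u$ and take the inner product with $b$. The last column is a skew-adjoint linear function of $Tu=(\xi,\zeta,\eta)$, so it drops out. By \eqref{eq:mono},
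\begin{align*}
\ip{\opP d-Da}{b}=\ip{s-s'}{\zeta-\zeta'}+\mu\ip{p-p'}{\eta-\eta'}\ge0.
\end{align*}
Polarization and \eqref{eq:PD} now yield
\begin{align}
2\ip{d}{b}_{\opP}\ \ge\ 2\ip{Da}{b}
=\tfrac12\ip{D(a+b)}{a+b}-\tfrac12\ip{Dd}{d}\ \ge\ -\tfrac1\kappa\norm d_{\opP}^2.
\label{eq:key}
\end{align}
Put $\rho:=1-\frac1\kappa>0$ and $\hat T:=T-\rho(\Id-T)$. Then $T=(1-\alpha)\Id+\alpha\hat T$ with $\alpha=\frac1{1+\rho}=\frac\kappa{2\kappa-1}$. By \eqref{eq:key},
\begin{align*}
\norm{u-u'}_{\opP}^2-\norm{\hat Tu-\hat Tu'}_{\opP}^2
=\norm{b+d}_{\opP}^2-\norm{b-\rho d}_{\opP}^2
=(1+\rho)\big(2\ip{d}{b}_{\opP}+\tfrac1\kappa\norm d_{\opP}^2\big)\ge0,
\end{align*}
so $\hat T$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of (c)]
By (a), $\fix(T)\ne\varnothing$. Inequality \eqref{eq:key} gives $\norm b_{\opP}^2+\rho\norm d_{\opP}^2\le\norm a_{\opP}^2$. For $u=u_k$ and any $u'\in\fix(T)$, this is
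\begin{align}
\norm{u_{k+1}-u'}_{\opP}^2+\rho\norm{u_k-Tu_k}_{\opP}^2\le\norm{u_k-u'}_{\opP}^2.
\label{eq:fejer}
\end{align}
Hence $(u_k)$ is bounded and $u_k-Tu_k\to0$. Let $u^\diamond$ be a cluster point. Since $T$ is continuous by (b), $u^\diamond\in\fix(T)$. By \eqref{eq:fejer} with $u'=u^\diamond$, the sequence $\norm{u_k-u^\diamond}_{\opP}$ is nonincreasing, and so it tends to $0$. The first component of $u^\diamond$ belongs to $\setS$ by (a).
\end{proof}

\begin{remark}[Origin of the ingredients]
\label{rem:credit}
The two-sided bound in Lemma~\ref{lem:smooth} adapts the classical proof that a Moreau envelope is differentiable \cite{Moreau,BC}. For $\Psi=\norm{\cdot}_1$, the differentiability of $e$ is \cite[Proposition 11]{GMC}; see also \cite{AFS} for penalties built by smoothing. The choice of $\opP$ and the separation of $D$ from a skew part go back to \cite{LiGME}, following the primal-dual analyses in \cite{HY,Condat,Vu}. Our sum of squares is a Schur complement computation written out, and it is applied only to $\opP-\frac\kappa2D$. Estimate \eqref{eq:key} is the linear case of a standard cocoercivity estimate. Davis and Yin \cite[Proposition 2.1]{DY} likewise obtain an averagedness constant by estimating a whole step. The proof of (c) is the usual Fej\'er argument \cite[Chapter 5]{BC}. That $\Psi$ need not be even is already known for closely related algorithms \cite{Shoji,YKYa}.
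\end{remark}

\section{Examples}
\label{sec:ex}
The following examples justify Remark~\ref{rem:statement} and are not part of the proof. In both, $\spY=\spZ=\tilde{\spZ}=\R$, $\Psi=|\cdot|$, $\mu=1$, $\opL=\mathrm O$, $B=\mathrm O$, $\mathfrak Z=\spX$ and $\opC=\Id$. All assumptions of \cite[Problem 2]{cLiGME} hold.

\begin{example}[The factor $1/\sigma$]
Let $\spX=\bfC=\R$, $A=1$ and $y=1$, so that $\setS=\{1\}$. The operator printed in \cite{cLiGME} is our $T$ with $y$ replaced by $\sigma y$. By Theorem~\ref{thm}(a), its fixed points have $x=\sigma$. Thus (a) fails for the printed operator unless $\sigma=1$. Part (b) holds for it in general, since $y$ is arbitrary there.
\end{example}

\begin{example}[Existence of a minimizer]
Let $\spX=\R^2$, $A(x_1,x_2):=x_2$, $y=0$ and $\bfC:=\{(x_1,x_2)\mid x_2\ge\exp(x_1)\}$. The cost $\frac12x_2^2$ does not attain its infimum $0$ on $\bfC$. Hence $\setS=\varnothing$, and the conclusion of (c) cannot hold. Sufficient conditions for $\setS\ne\varnothing$ are given in \cite[Theorem 1]{YKYb}.
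\end{example}

\section{Conclusion}
We proved the convergence theorem for the cLiGME algorithm under its original step size condition and with its original constant. Once the concave part of the penalty is absorbed into the data term, the fixed point equation is the textbook optimality condition. Averagedness and convergence then both follow from the single inequality \eqref{eq:key}.

\end{document}
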